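# Diffusion Limit for the Random Walk Metropolis Algorithm out of Stationarity: The Critical Regularity of the Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Random Walk Metropolis (RWM) algorithm for $N$-dimensional approximations of a measure with density $e^{-\Psi}$ with respect to a Gaussian on a Hilbert space. The chain starts from a deterministic point. Kuntz, Ottobre and Stuart obtained its diffusion limit for potentials $\Psi$ with a bounded second derivative. We prove that the limit holds as soon as $\Psi$ is Hölder continuous with exponent larger than $1/3$, and we construct the limiting diffusion, whose drift need not be a function. The exponent is sharp: for some bounded $1/3$-Hölder potentials the rescaled chain has no weak limit. The results hold for every trace class covariance.

## 1. Introduction

### 1.1. Setting and Main Result

Let $(\mathcal H,\|\cdot\|)$ be a separable Hilbert space. Let $\mathcal C$ be a trace class operator with $\mathcal C\phi_j=\lambda_j^2\phi_j$, where $\lambda_j>0$ and $(\phi_j)$ is an orthonormal basis. Write $X^N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$, and let $\mathcal C_N$ be the restriction of $\mathcal C$ to $X^N$. The target $\pi^N$ has density proportional to $e^{-\Psi}$ with respect to $\mathcal N(0,\mathcal C_N)$. For fixed $\ell>0$, RWM proposes
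$$x+h\xi,\qquad h^2=2\ell^2/N,\qquad \xi\sim\mathcal N(0,\mathcal C_N).$$
Let $(x_k)$ be the resulting chain and $x^{(N)}$ its piecewise linear interpolant, with $x^{(N)}(k/N)=x_k$. Set $S^N(x)=N^{-1}\sum_{j\le N}\langle x,\phi_j\rangle^2/\lambda_j^2$.

For $S\ge0$ let $Z_S\sim\mathcal N(-\ell^2,2\ell^2S)$, and define
$$a_S(u)=\mathbb E[1\wedge e^{Z_S-u}],\qquad \Gamma(S)=2\ell^2a_S(0),\qquad D(S)=-2\ell^2a_S'(0).$$
The limit identified in [KOS] is
$$dx=-D(S)\,[x+\mathcal C\nabla\Psi(x)]\,dt+\sqrt{\Gamma(S)}\,dW,\qquad \dot S=\Gamma(S)-2SD(S), \tag{1.1}$$
where $W$ is a $\mathcal C$-Brownian motion. The algorithm never evaluates $\nabla\Psi$, so it is natural to ask how much regularity this limit requires.

**Main Result.** *Suppose that the initial states converge in $\mathcal H$ and that $S^N$, evaluated at them, tends to $S_0<\infty$. If $\Psi$ is locally $\alpha$-Hölder with $\alpha>1/3$ and grows at most quadratically, in the sense of Assumption 3.1, then (1.1) has a canonical solution and $x^{(N)}$ converges weakly to it. For $\alpha=1/3$ convergence can fail.*

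**Remark 1.1.**

- The result contains [KOS, Theorem 5.4], with $\mathcal H$ their space $\mathcal H^s$. (Their chain also carries frozen components outside $X^N$, which tend to zero.) That theorem assumes a bounded second derivative, a gradient bound that forces $\nabla\Psi(0)=0$, polynomial decay of $\lambda_j$, $S_0>0$, and weighted moment conditions on the initial state. None of these is needed here.
- New examples include the $L^1$ penalty on $\mathcal H=L^2(0,1)$, the misfits $\|y-\mathcal G(x)\|^\beta$ with $\mathcal G$ Lipschitz and $1/3<\beta\le2$, and nowhere differentiable potentials. The potential may depend on all coordinates.

### 1.2. Relation to the Literature

Diffusion limits for RWM go back to [RGG], for product targets in stationarity. The transient phase was analysed in [CRR] for Gaussian targets and in [JLM] for smooth product targets. The present class of targets was treated in stationarity in [MPS] and out of stationarity in [KOS], which is the closest earlier work. Other dependent targets are considered in [YRR].

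For stationary chains on product targets, smoothness was relaxed in [DLMR] and [ZBK]. In [VK] it is shown that product targets with rough marginals change the scaling of the proposal. Our mechanism is different: the scaling and the acceptance rate are unchanged, and at the critical exponent an extra drift appears. Its coefficient vanishes at the stationary value $S=1$.

In finite dimensions, SDEs with drifts of regularity above $-2/3$ were constructed in [DD] and [CC] from second order expansions. We borrow the idea of expanding to second order, but we need estimates independent of the dimension. Our doubling argument is modelled on the sewing lemma [G], with the square root gain from orthogonality that underlies stochastic sewing [Lê]. The cancellation in Appendix A is organised as in the $T(1)$ theorem [DJ]. The exponent $1/3$ comes from a cubic increment, as in Onsager's criterion [CET]. The counterexample uses the classical tools of periodic correctors and scale functions.

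### 1.3. Outline of Paper

Sections 2 and 3 fix notation and assumptions. Section 4 states the theorems and gives the heuristics. Section 5 contains the sewing argument, and Section 6 constructs the limit. Convergence is proved in Section 7 and sharpness in Section 8. Three technical lemmas are proved in the appendices.

## 2. The Algorithm

On $X^N$ put $(x,y)=\langle\mathcal C_N^{-1}x,y\rangle$ and $|x|^2=(x,x)$. Thus $\xi$ is a standard Gaussian vector for $(\cdot,\cdot)$, and $S^N(x)=|x|^2/N$. The proposal is accepted with probability $1\wedge e^{Z-\Delta}$, where
$$Z=-h(x,\xi)-\tfrac12h^2|\xi|^2,\qquad \Delta=\Psi(x+h\xi)-\Psi(x).$$
We write $\bar x_k$ for the position after $k$ accepted moves, and call $(\bar x_k)$ the *jump chain*.

## 3. Preliminaries

### 3.1. Notation

Set $p=D/\Gamma\in(0,1]$ and $b(S)=a_S''(0)/(2a_S(0))$. If $f_S$ is the density of $Z_S$, then
$$a_S''=-a_S'-f_S. \tag{3.1}$$
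The functions $D,\Gamma,p,b$ are Lipschitz on bounded subsets of $[0,\infty)$, and $\Gamma-2SD$ has the sign of $1-S$. This follows from [KOS, Lemma 4.2] and (3.1). In particular $S(t)$ stays between $S_0$ and $1$.

Constants $c,C>0$ never depend on $h$ or on the dimension. We write $\lesssim$ for inequality up to such a constant. Put $\Lambda=\log(1/h)$. The notations $A\preceq B$ and $A=\tilde O(B)$ mean $|A|\le\Lambda^CB$ for small $h$. An event or a signed measure is *negligible* if its mass is at most $e^{-c\Lambda^2}$. A union of polynomially many (in $1/h$) negligible events is negligible.

For laws on $C([0,T];\mathcal H)$ let $d_R(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$. The supremum is over $1$-Lipschitz functionals $F$ with values in $[0,1]$ that vanish on paths leaving the ball of radius $R$. Convergence in every $d_R$ to a probability measure implies weak convergence.

### 3.2. Assumptions

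**Assumption 3.1.** There are $\alpha\in(1/3,1]$ and $K$ such that
$$|\Psi(x)-\Psi(y)|\le K\big[(1+\|x\|)\|x-y\|\big]^\alpha\quad\text{whenever }(1+\|x\|)\|x-y\|\le1. \tag{3.2}$$

This holds for every globally $\alpha$-Hölder function, and for every function whose gradient grows at most linearly. It is preserved when $\alpha$ decreases, so we take $\alpha<1/2$ in the proofs.

**Assumption 3.2.** The chain starts at $x_0^N\in X^N$, where $x_0^N\to x_0$ in $\mathcal H$ and $S^N(x_0^N)\to S_0\in[0,\infty)$.

We call a function *smooth* if it and its spatial gradient are Lipschitz on bounded sets.

We use the regularisation of [LL]. For a bounded $\alpha$-Hölder function $\Phi$ on a Hilbert space, let
$$\Phi^\epsilon(x)=\sup_z\inf_y\Big[\Phi(x+y+z)+\frac{\|y\|^2}{2\epsilon}-\frac{\|z\|^2}{\epsilon}\Big].$$
Then $\Phi^\epsilon$ has the Hölder bound of $\Phi$, and its gradient is bounded by $C/\epsilon$ and is $C/\epsilon$-Lipschitz. Only $y,z$ of norm $O(\sqrt\epsilon)$ matter, so $|\Phi^\epsilon-\Phi|\lesssim\epsilon^{\alpha/2}$.

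## 4. Statement of Main Theorems and Heuristics of Proofs

### 4.1. Statement of Main Results

Fix $T>0$.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $x_0\in\mathcal H$ and $S_0\ge0$. There exist smooth potentials $\Psi_m$ that satisfy (3.2) with a common constant and converge to $\Psi$ uniformly on bounded sets. For every such sequence, the corresponding solutions of (1.1) started at $(x_0,S_0)$ are global and converge weakly in $C([0,T];\mathcal H)$. The limit does not depend on the sequence.*

We call this limit the solution of (1.1). For smooth $\Psi$ it is the usual solution. We do not use or claim a pathwise interpretation of its drift.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, $x^{(N)}$ converges weakly in $C([0,T];\mathcal H)$ to the solution of (1.1) started at $(x_0,S_0)$.*

**Theorem 4.3.** *Let Assumption 3.2 hold with $S_0\notin\{0,1\}$. There is a bounded, globally $1/3$-Hölder potential, depending only on $\langle x,\phi_1\rangle$, for which $x^{(N)}$ does not converge weakly in $C([0,T];\mathcal H)$.*

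### 4.2. Formal Analysis of the Acceptance Probability

This subsection is only motivation. After averaging over the high modes, a move of the low modes that raises the energy by $u$ is accepted with probability about $a_S(u)$. With $\kappa(S)=(\log a_S)'''(0)$,
$$\log\frac{a_S(u)}{a_S(-u)}=-2p(S)u+\frac{\kappa(S)}3u^3+O(u^5).$$
The linear term expresses detailed balance at inverse temperature $2p(S)$, and the cubic term violates it. Since $u$ has size $h^\alpha$, the cubic term biases one step by $h^{1+3\alpha}$. There are $O(h^{-2})$ steps, so this bias is small when $\alpha>1/3$.

The first and second order terms have sizes $h^\alpha$ and $h^{2\alpha}$, both too large to be discarded by Girsanov's theorem. We therefore keep them and control them over blocks of steps. The remainder over a block of duration $\delta$ will be of order $\delta^{3\alpha/2}$, whose square is $o(\delta)$.

## 5. Sewing Argument

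### 5.1. Admissible Chains

In this section we work on $X^N$, but $h$ is a free small parameter. We are given step sizes $h_k\asymp h$ with $h_{k+1}/h_k=1+O(h^2)$, and a potential satisfying
$$|\Phi_k(x)-\Phi_l(x')|\lesssim(\|x-x'\|+h^2|k-l|)^\alpha. \tag{5.1}$$
In Sections 5.1 and 5.2, $\|\cdot\|$ may be replaced by any larger norm with $\mathbb E\|\xi\|^2\lesssim1$.

A *state* is a pair $y=(k,x)$, and $d(y,y')=\|x-x'\|+h|k-k'|^{1/2}$. A step from $y$ has noise $(w,\omega)$, where $\omega=(\varepsilon,\zeta)$. Under the *reference law*, $w\sim h_k\xi$, $\varepsilon$ is a fair sign, $\zeta\sim\mathcal N(0,1)$, and all these variables are independent over all steps.

We write $\mathbb E_0$ and $\|\cdot\|_r$ for the reference expectation and its $L^r$ norms, and $\mathbb E^j$ for reference conditioning on the first $j$ noises. For a term $V$ belonging to step $j$, put $V^\circ=V-\mathbb E^{j-1}V$.

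Each state carries *coefficients*: real functions $q(\omega)$ and $g(\omega)$ with reference means $\bar q,\bar g$, a vector $e$, and a number $b$. We require $q(\omega)/(1+|\zeta|)$, $g(\omega)$, $b$ and $e$ (in the norm $|\cdot|$) to be bounded and $d$-Lipschitz, with constants $\tilde O(1)$ uniform in $\omega$.

Consider $n$ steps from $y=(k,x)$, with $\|x\|\lesssim1$ and $\delta=nh^2\le1$. Relabel time so that $k=0$, and freeze the coefficients at $y$. Put $W_j=w_1+\dots+w_j$ and
$$\tilde x_j=x+W_j+\Big(h^2\sum_{i\le j}q(\omega_i)-h(e,W_j)\Big)x,\qquad \hat x_j=x+W_j+jh^2\bar q\,x.$$
Let $\tilde\Delta_j=\Phi_j(\tilde x_j)-\Phi_{j-1}(\tilde x_{j-1})$, and define $\hat\Delta_j$ likewise. Let $\mathcal S_n$ be generated by $W_n$ and the symmetric functions of $\omega_1,\dots,\omega_n$. Define
$$\begin{aligned}
A_n&=\mathbb E_0\Big[\sum_{j\le n}(g(\omega_j)\tilde\Delta_j)^\circ\,\Big|\,\mathcal S_n\Big],\qquad \bar A_n=\mathbb E_0[A_n\mid W_n],\qquad \hat A_n=\bar g\,\mathbb E_0\Big[\sum_{j\le n}\hat\Delta_j^\circ\,\Big|\,W_n\Big],\\
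B_n&=\mathbb E_0\Big[\sum_{j\le n}\Big\{\bar g^2\Big(\sum_{i<j}\hat\Delta_i^\circ-\mathbb E^{j-1}\hat\Delta_j\Big)\hat\Delta_j^\circ+b\,(\hat\Delta_j^2)^\circ\Big\}\,\Big|\,W_n\Big],\\
G_n&=1+\bar A_n+B_n.
\end{aligned} \tag{5.2}$$
We say that a law *equals $G+\tilde O(\rho)$* if, up to a negligible measure, it has reference density $G+r$ with $\|r\|_2\preceq\rho$.

**Definition 5.1.** A Markov chain $Y$ is *admissible near* $y_0=(k_0,x_0)$, where $\|x_0\|\lesssim1$, if the following holds at all states $(k,x)$ within distance $\Lambda^{-2}$ of $y_0$. The next position can be generated jointly with a noise $(w,\omega)$ so that:

- **(A1)** outside a negligible event it equals $x+w+h\big(hq(\omega)-(e,w)\big)x+\tilde O(h^3)$;
- **(A2)** the law of $(w,\omega)$ equals $1+A_1+\tilde O(h^{3\alpha/2})$, and the law of $w$ equals $G_1+\tilde O(h^{3\alpha})$.

The next two lemmas bound the terms in (5.2). They are proved in Appendix A.

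**Lemma 5.2.** *If $V_j\in L^2(\mathcal S_j)$ for $0\le j\le n$, then*
$$\Big\|\mathbb E_0\Big[\sum_{j\le n}\big(g(\omega_j)(V_j-V_{j-1})\big)^\circ\,\Big|\,\mathcal S_n\Big]\Big\|_2\lesssim\Lambda\|g\|_\infty\max_j\|V_j\|_2.$$

Let $z_j$ be $W_j$ normalised to have the law of $\xi$, and write $\Phi_j(\hat x_j)-\Phi_0(x)=U_j(z_j)$. Then $\hat A_n$ and $B_n$ make sense for any sequence $U$ with $U_0=0$. Put
$$[U]_0=\max_j\|U_j\|_6,\qquad [U]_\beta=[U]_0+\max_{i\ne j}\frac{\|U_i-U_j\|_6}{|\sqrt{i/n}-\sqrt{j/n}|^\beta}.$$

**Lemma 5.3.** *We have $\|\hat A_n\|_6\preceq[U]_0$. Moreover $B_n=\mathcal B(U,U)$, where $\mathcal B$ is symmetric and bilinear, depends linearly on $(\bar g^2,b)$, and satisfies*
$$\|\mathcal B(U,U')\|_3\preceq(\bar g^2+|b|)\,[U]_\alpha[U']_{\alpha/2}.$$

By (5.1), $[U]_\alpha\preceq\delta^{\alpha/2}$. Also $\tilde x_j-x$ and $\tilde x_j-\hat x_j$ have reference sizes $\tilde O(\sqrt\delta)$ and $\tilde O(h\sqrt\delta)$. Hence
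$$\|A_n\|_2+\|\hat A_n\|_6\preceq\delta^{\alpha/2},\qquad \|B_n\|_3\preceq\delta^\alpha,\qquad \|\bar A_n-\hat A_n\|_2\preceq(h\sqrt\delta)^\alpha. \tag{5.3}$$

We also need a stability bound. Suppose that $[U]_\alpha,[U']_\alpha\preceq\delta^{\alpha/2}$, and that the corresponding coefficients $(\bar g,b)$ differ by $\tilde O(\sqrt\delta)$. Then
$$[U-U']_0\preceq(h\sqrt\delta+\delta^{3/2})^\alpha\quad\Longrightarrow\quad\|B_n(U)-B_n(U')\|_2\preceq\delta^{3\alpha/2}. \tag{5.4}$$
Indeed, $[U-U']_{\alpha/2}\preceq\delta^\alpha$. For $\delta\le h$ this follows from $[\cdot]_{\alpha/2}\lesssim n^{\alpha/2}[\cdot]_0$, and for $\delta>h$ from $[\cdot]_{\alpha/2}^2\lesssim[\cdot]_0[\cdot]_\alpha$. Now apply Lemma 5.3 to $\mathcal B(U+U',U-U')$.

### 5.2. The Law of a Block

**Proposition 5.4.** *Fix $\theta>0$ and let $Y$ be admissible near $y_0$. Let $n$ be a power of two with $\delta\le h^{\theta/3}$. Start from any $y=(k,x)$ within distance $\Lambda^{-2}/2$ of $y_0$. Then the law of $W_n$ equals $G_n+\tilde O(\delta^{3\alpha/2})$, and outside a negligible event*
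$$\max_{j\le n}\|Y_j-x\|\preceq\sqrt\delta,\qquad \|Y_n-\hat x_n\|\preceq h\sqrt\delta+\delta^{3/2}. \tag{5.5}$$

*Proof.* Let $\mathcal D_n$ be the ball of radius $\Lambda^{-2}-\delta^{1/4}$ about $y_0$. We prove by doubling that, for $y\in\mathcal D_n$ and up to negligible measures:

- $W_n$ has density $k=G_n+r$, with $\|r\|_2\le\rho_n\preceq\delta^{3\alpha/2}$;
- if $n\le1/h$, the law on $\mathcal S_n$ has density $k^*=1+A_n+r^*$, with $\|r^*\|_2\le\rho_n^*\preceq h^{3\alpha/2}\sqrt n$.

The remainders may be taken centred. The case $n=1$ is (A2).

The constants in Steps 1 to 3 use only the consequences $\rho_m\le h\sqrt m$ and $\rho_m^*\le h^c$ for $m\le n$. Step 4 uses in addition the outcome of Step 3. Thus powers of $\Lambda$ do not accumulate. There are $O(\Lambda)$ doublings and polynomially many sub-blocks, so the total discarded mass stays negligible.

*Step 1: positions.* The densities above have $L^2$ norm at most $2$. By Cauchy–Schwarz, an event concerning $W_m$ that is negligible for the reference law is negligible for the chain. The same holds for events in $\mathcal S_m$ when $m\le1/h$. We discard such events from now on.

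On every dyadic sub-block of length $m\le n$, the sum of the $w$'s is therefore $\tilde O(h\sqrt m)$. Each correction in (A1) is $\tilde O(h^2)$. Writing $j$ in binary gives the first bound in (5.5). It also shows, successively, that each sub-block starts in the appropriate $\mathcal D_m$.

Freezing the coefficients in (A1) costs $\tilde O(h^2\sqrt\delta)$ per step, so
$$\|Y_n-\tilde x_n\|\preceq\delta^{3/2}. \tag{5.6}$$
If $n\le1/h$, then $\|\tilde x_n-\hat x_n\|\preceq h\sqrt\delta$, because this is an event in $\mathcal S_n$.

If $n>1/h$, cut the block into sub-blocks of length $n_*$, the largest power of two not exceeding $1/h$. Each deviates from its own $\hat x$ by $\tilde O(h^{3/2})$, and $\bar qx$ varies by $\tilde O(\sqrt\delta)$ over the block. The total deviation is $\tilde O(\delta h^{1/2}+\delta^{3/2})=\tilde O(\delta^{3/2})$. This proves (5.5).

*Step 2: splitting a block.* Let $y\in\mathcal D_{2n}$, let $y'\in\mathcal D_n$ be the state after $n$ steps, and put $W'=W_{2n}-W_n$. Hold the first $n$ noises fixed. Form $A',\bar A',\hat A',B'$ as in (5.2) from the increments $\tilde\Delta_j,\hat\Delta_j$, $n<j\le2n$, of the block issued from $y$. The first two bounds in (5.3) hold for them, for every value of the fixed noises.

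Splitting the sums in (5.2) and using the Markov property gives
$$A_{2n}=\mathbb E_0[A_n+A'\mid\mathcal S_{2n}],\qquad B_{2n}=\mathbb E_0[B_n+B'+\hat A_n\hat A'\mid W_{2n}]. \tag{5.7}$$

The coefficients at $y'$ and $y$ differ by $\tilde O(\sqrt\delta)$. By (5.6), the positions $\tilde x_j[y']$ and $\tilde x_{n+j}[y]$ differ by $\tilde O(\delta^{3/2})$. By (5.5), the positions $\hat x_j[y']$ and $\hat x_{n+j}[y]$ differ by $\tilde O(h\sqrt\delta+\delta^{3/2})$. Lemma 5.2 and (5.4) therefore give, in $L^2$ of the second half,
$$A_n[y']=A'+\tilde O(\delta^{3\alpha/2}),\qquad B_n[y']=B'+\tilde O(\delta^{3\alpha/2}). \tag{5.8}$$

*Step 3: the law on $\mathcal S_{2n}$, for $2n\le1/h$.* Let $\langle\cdot\rangle$ denote conditional expectation under the chain given $\mathcal S_n$. By (5.8), the two halves have joint density
$$k^*\big(1+\langle A_n[y']+r^*[y']\rangle\big)=1+A_n+A'+r^*+k^*\langle r^*[y']\rangle+(k^*-1)A'+\tilde O(\delta^{3\alpha/2}).$$
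The terms $r^*$ and $k^*\langle r^*[y']\rangle$ are orthogonal, since the latter is centred in the second half. Also $\|k^*\|_2\le1+h^c$. Conditioning on $\mathcal S_{2n}$ and using (5.7) yields
$$\rho^*_{2n}\le(\sqrt2+h^c)\rho_n^*+\Lambda^C\delta^\alpha.$$
Since $\alpha<1/2$, this gives $\rho_n^*\preceq h^{3\alpha/2}\sqrt n$.

*Step 4: the law of $W_{2n}$.* Now let $\langle\cdot\rangle$ denote conditioning under the chain on $W_n$. Put $J=\bar A'-\hat A'$. This is an $\mathcal S_n$-measurable variable with values in $L^2(W')$, and Lemma 5.2 gives
$$\|J\|_{L^2(W')}\preceq1\wedge(\|\tilde x_n-\hat x_n\|+h\sqrt\delta)^\alpha.$$
By (5.8), the pair $(W_n,W')$ has density
$$k\big(1+\hat A'+\langle J\rangle+B'+\langle r[y']\rangle\big)+\tilde O(\delta^{3\alpha/2}).$$
By (5.7), $G_{2n}$ is the reference conditional expectation, given $W_{2n}$, of
$$G_n+\hat A'+\mathbb E_0[J\mid W_n]+B'+\hat A_n\hat A'.$$
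Up to $\tilde O(\delta^{3\alpha/2})$, the difference of these two expressions is
$$r+k\langle r[y']\rangle+(k-1-\hat A_n)\hat A'+(k-1)B'+\big(k\langle J\rangle-\mathbb E_0[J\mid W_n]\big).$$
The first two terms are orthogonal. By (5.3), $\|k-1-\hat A_n\|_2\preceq\delta^\alpha$ and $\|k-1\|_2\preceq\delta^{\alpha/2}$. So the next two terms are $\tilde O(\delta^{3\alpha/2})$.

If $n>1/h$, then $J=\tilde O(\delta^{3\alpha/2})$ outside an event that is negligible for both laws, by Step 1. If $n\le1/h$, the last term is $\mathbb E_0[(k^*-1)J\mid W_n]$. By Step 3, its norm is
$$\preceq(\delta^{\alpha/2}+h^{3\alpha/2}\sqrt n)(h\sqrt\delta)^\alpha=h^\alpha\delta^\alpha+h^{3\alpha}\sqrt n\,(hn)^{\alpha/2}\lesssim\delta^{3\alpha/2}.$$
In both cases
$$\rho_{2n}\le(\sqrt2+h^c)\rho_n+\Lambda^C\delta^{3\alpha/2}.$$
As $2^{3\alpha/2}>\sqrt2$, the induction closes. ∎

### 5.3. Comparison of Two Chains

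**Proposition 5.5.** *Fix $R$, $T$ and $\theta\in(0,1/3)$. Let $\Phi$ satisfy (5.1), and let $p_k,b_k$ be bounded sequences. Consider two chains with the same step sizes and the same initial point $x_0$. Suppose that, outside a negligible event and until it leaves the ball of radius $R+2$, each chain is admissible near every state it visits. Suppose also that its potential is within $h^\theta$ of $\Phi$, and that along its trajectory*
$$|\bar q|+|\bar g+p_k|+|b-b_k|\le h^\theta.$$
*Then the laws of the two interpolants, with time step $h^2$, satisfy $d_R\le h^c$.*

*Proof.* Use blocks of dyadic length $n$ with $\delta\asymp h^{\theta/2}$. Stop at the first block endpoint where the chain is outside the ball of radius $R+1$, or where a negligible exception has occurred. Let $W_k$ now be the sum of all the noises $w$ up to step $k$. Summing (5.5) over sub-blocks of length $n_*$ shows that, at block endpoints,
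$$\|Y_k-x_0-W_k\|\preceq h^{1/2}+h^\theta\lesssim\delta^{3/2}. \tag{5.9}$$

Form $G^*=1+\hat A_n+B_n$ from the potential $\Phi$, the base point $x_0+W_k$, and $(\bar q,\bar g,b)=(0,-p_k,b_k)$. This is the same function of $W_k$ for both chains. By Proposition 5.4, Lemma 5.3, (5.3), (5.4) and (5.9), the conditional law of the next block sum equals $G^*+\tilde O(\delta^{3\alpha/2})$.

Since $(\frac12-G^*)_+\lesssim|\hat A_n|^3+|B_n|^{3/2}$, (5.3) gives $\|(\frac12-G^*)_+\|_2\preceq\delta^{3\alpha/2}$. We may therefore replace $G^*$ by the probability density $G^{**}$ proportional to $G^*\vee\frac12$. As $G^{**}\ge1/4$, its squared Hellinger distance from the conditional law is $\tilde O(\delta^{3\alpha})$.

After stopping, continue the block sums with the kernel $G^{**}$. Hellinger affinities multiply along the $O(1/\delta)$ blocks. So, for either chain, the sequence of block sums is within $\tilde O(\delta^{(3\alpha-1)/2})$ in total variation of the Markov sequence with kernel $G^{**}$.

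By (5.5) and (5.9), each chain stays within $\tilde O(\sqrt\delta)$ of the interpolant of $x_0+W_k$ over block endpoints until it is stopped. If it is stopped by an exit, the test functionals in $d_R$ vanish on both paths. ∎

## 6. Existence and Uniqueness for the Limiting SDE

In the clock $\tau=\int_0^t\Gamma(S(v))\,dv$, equation (1.1) reads
$$d\bar x=-p_\tau(\bar x+\mathcal C\nabla\Psi(\bar x))\,d\tau+dW,\qquad p_\tau=p(\bar S(\tau)),\qquad \bar S'=1-2\bar Sp(\bar S). \tag{6.1}$$
Put $m_\tau=\exp(-\int_0^\tau p_v\,dv)$ and $\Phi_\tau(y)=\Psi(m_\tau y)$. Then $Y=\bar x/m$ solves
$$dY=-p_\tau m_\tau^{-2}\,\mathcal C\nabla\Phi_\tau(Y)\,d\tau+m_\tau^{-1}dW. \tag{6.2}$$
We consider (6.2) for general smooth $\Phi$, with $p,m,1/m$ bounded and Lipschitz. Denote its law by $\mathbb P^\Phi$, and set $h_k^2=\int_{kh^2}^{(k+1)h^2}m^{-2}$.

**Lemma 6.1.** *Consider (6.2) on $X^N$. Suppose that $\Phi_{kh^2}$ satisfies (5.1), and that $\Phi$ and $\nabla\Phi$ are $h^{-1/4}$-Lipschitz in $(\tau,y)$. Then $(Y_{kh^2})$ is admissible near every bounded state, with $q=0$, $e=0$, $g=-p_{kh^2}$, and any bounded Lipschitz function of time as $b$.*

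*Proof.* Take $w=Y_{(k+1)h^2}-Y_{kh^2}$, with $\omega$ independent of it. By Girsanov's formula, $w$ has density
$$1-p_{kh^2}\langle\nabla\Phi_{kh^2}(x),w\rangle+O(h^{3/2})\quad\text{in }L^2.$$
By Taylor's formula, $1+A_1$ and $G_1$ have the same expansion. Since $3\alpha<3/2$, (A2) follows. ∎

**Lemma 6.2.** *Let $\Phi,\Phi'$ be smooth, with $\alpha$-Hölder norms at most $K$ on $[0,T]\times\{\|y\|\le R+1\}$. Let $\epsilon$ be their uniform distance on this set. Then $d_R(\mathbb P^\Phi,\mathbb P^{\Phi'})\le C\epsilon^c$. This holds on $\mathcal H$, and on $X^N$ uniformly in $N$.*

*Proof.* By Galerkin approximation it suffices to work on $X^N$. After a smooth cutoff, which does not affect $d_R$, the potentials are bounded and Hölder on $\mathbb R\times\mathcal H$. Regularise them on that space.

For small $\eta$, apply Lemma 6.1 and Proposition 5.5 with $h=\eta^5$ and $\theta=1/40$. Interpolating between grid points costs $\tilde O(h)$. We obtain
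$$d_R(\mathbb P^{\Phi^\eta},\mathbb P^{\Phi^{\eta/2}})\le\eta^c.$$
The same argument gives $d_R(\mathbb P^{\Phi^\eta},\mathbb P^\Phi)\to0$ as $\eta\to0$, because $\Phi$ is smooth. Summing over $\eta=2^{-i}\epsilon$ yields $d_R(\mathbb P^{\Phi^\epsilon},\mathbb P^\Phi)\le C\epsilon^c$, with constants independent of the smoothness of $\Phi$. The same holds for $\Phi'$. One more application, with $h=\epsilon^5$, compares $\Phi^\epsilon$ with $(\Phi')^\epsilon$. ∎

**Lemma 6.3.** *For smooth $\Psi$ satisfying (3.2), the solution of (6.1) is global. Moreover $\mathbb P(\sup_{\tau\le T}\|\bar x(\tau)\|>R)\to0$ as $R\to\infty$, uniformly over such $\Psi$ with given $\alpha$ and $K$.*

*Proof.* Start from $x$ at time $\tau_0$, and set $\lambda=M(1+\|x\|)$. For $s\le1$ put
$$\mu_s=m_{\tau_0+s/\lambda^2}/m_{\tau_0},\qquad Y_s=\lambda\big(\bar x(\tau_0+s/\lambda^2)/\mu_s-x\big).$$
Then $Y$ solves an equation of the form (6.2), with potential $\Psi(\mu_s(x+y/\lambda))-\Psi(x)$. By (3.2), the Hölder norm of this potential on a fixed ball is $O(M^{-\alpha})$, uniformly in $x$.

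Choose $R_0$ so that the process with zero potential stays in the ball of radius $R_0-1$ with probability at least $3/4$. Then choose $M$ so that Lemma 6.2 bounds the $d_{R_0}$ distance to that process by $1/4$. With probability at least $1/2$, $\bar x$ then moves by at most $(R_0+1)/\lambda$ during a time $\lambda^{-2}$.

Crossing the shell $2^i\le\|x\|\le2^{i+1}$ requires at least $c4^i$ successive displacements of size $(R_0+2)/\lambda$. By the strong Markov property, each lasts at least $c4^{-i}$ with conditional probability at least $1/2$. Thus each crossing lasts at least $c$ with conditional probability at least $c$, and the lemma follows. ∎

*Proof of Theorem 4.1.* Compose $\Psi$ with the radial retraction onto the ball of radius $m$. The result is bounded and Hölder, and satisfies (3.2). Regularise it with a parameter so small that the uniform error is at most $1/m$ and only shifts $y+z$ of norm at most $1$ matter. Cutting segments into three parts shows that the resulting $\Psi_m$ satisfies (3.2) with constant $3K$.

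For any sequence as in the theorem, Lemma 6.2 shows that the laws are Cauchy in every $d_R$. By Lemma 6.3 they are Cauchy in the bounded Lipschitz metric, so they converge. Interlacing two sequences shows that the limit is unique. ∎

## 7. Proof of Theorem 4.2

In this section $h^2=2\ell^2/N$. We take $\bar S(0)=S^N(x_0^N)$, so $p_\tau$ and $m_\tau$ depend on $N$ and converge uniformly on bounded intervals.

**Lemma 7.1.** *Let $\Psi$ be bounded and $\beta$-Hölder, with $0<\beta\le1$. Outside a negligible event,*
$$\max_{k\le T/h^2}|S^N(\bar x_k)-\bar S(kh^2)|\preceq h^\beta.$$
*Moreover, $h^2$ times the number of acceptances in the first $\lfloor Nt\rfloor$ steps converges to $\int_0^t\Gamma(S(v))\,dv$, locally uniformly in probability. The statements are uniform over potentials of bounded Hölder norm.*

*Proof.* Stop when $S^N$ exceeds $\max(S_0,1)+1$. At a point with $S^N=S$, we have $Z=Z_S+\tilde O(h)$ and $\Delta=\tilde O(h^\beta)$ outside a negligible event. The acceptance probability is therefore $a_S(0)+\tilde O(h^\beta)$, and it is bounded below.

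An accepted move changes $S^N$ by $-h^2Z/\ell^2$. Gaussian integration by parts gives
$$\mathbb E[-Z_S(1\wedge e^{Z_S})]=\ell^2a_S(0)+2\ell^2Sa_S'(0).$$
So the mean change is $h^2(1-2Sp(S)+\tilde O(h^\beta))$. Azuma's inequality, applied after truncation at $\tilde O(h^2)$, and Gronwall's lemma prove the first claim and remove the stopping.

Given the jump chain, the holding times are independent and geometric, with means $2\ell^2/\Gamma(\bar S(kh^2))+o(1)$. Kolmogorov's maximal inequality and inversion of the clock give the second claim. ∎

**Lemma 7.2.** *Let $\Psi$ be $\alpha$-Hölder with bounded support, and put $Y_k=\bar x_k/m_{kh^2}$. Use the norm $\|x\|+h|x|$ and the potential $\Phi_k(y)=\Psi(m_{kh^2}y)$. Then $Y$ is admissible near every bounded state. Up to errors $e^{-c\Lambda^2}$, its coefficients at a state with $S^N(\bar x_k)=S$ satisfy*
$$\bar q=p_{kh^2}-p(S),\qquad \bar g=-p(S),\qquad b=b(S).$$

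*Proof.* See Appendix B. ∎

*Proof of Theorem 4.2.* Fix $R$ and cut off $\Psi$ outside a much larger ball. This changes the law of the chain, up to its exit from the ball of radius $R+2$, by a negligible amount. Let $\epsilon=h^{1/5}$ and $\theta=1/40$.

By Lemmas 7.1, 7.2 and 6.1, Proposition 5.5 applies to $Y$ and to the solution of (6.2) on $X^N$ with potential $\Phi^\epsilon$. Here $p_k=p_{kh^2}$ and $b_k=b(\bar S(kh^2))$. The $d_R$ distance between the two laws thus tends to zero.

Let $\Psi_m$ be as in Theorem 4.1. By Lemma 6.2, replacing $\Phi^\epsilon$ by the potential built from $\Psi_m$ has a cost that vanishes as $N\to\infty$ and then $m\to\infty$. For fixed $m$, the equations on $X^N$ are Galerkin approximations of an equation with locally Lipschitz coefficients, so they converge by Gronwall's lemma. Letting $m\to\infty$ shows that the interpolant of $Y$ converges in $d_R$ to the limit constructed in Section 6.

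Since $R$ is arbitrary, the jump chain converges weakly to the solution of (6.1), on every bounded time interval. The process $x^{(N)}$ is the interpolated jump chain run with the interpolated acceptance clock. Lemma 7.1, applied to the cut-off potentials, shows that this clock converges to $\int_0^t\Gamma(S(v))\,dv$. Composition gives the result. ∎

## 8. Proof of Theorem 4.3

**Lemma 8.1.** *The zeros of $\kappa(S)=(\log a_S)'''(0)$ in $(0,\infty)$ are isolated.*

*Proof.* Put $r=f_S(0)/a_S(0)$. From (3.1) and $f_S'(0)=-f_S(0)/(2S)$ we obtain
$$\kappa=r\Big(1+\frac1{2S}-3p\Big)+p(1-p)(2p-1).$$
This is real analytic in $S$. It is positive for small $S$, because $p(S)\to1$ as $S\to0$. ∎

Let $u=\langle x,\phi_1\rangle/\lambda_1$, $\psi_*(v)=\sin v+\sin2v$, and $c_*=(e^{-1/2}-e^{-2})/2$.

**Lemma 8.2.** *Let $S_0>0$ and $\iota\in\{0,1\}$. Let $\psi_0$ be bounded, with bounded derivatives of all orders. For the potential $\psi_0(u)+\iota h^{1/3}\psi_*(u/h)$, the coordinate $u$ of $x^{(N)}$ converges weakly to the solution of*
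$$du=\big[-D(S)(u+\psi_0'(u))+\iota c_*\Gamma(S)\kappa(S)\big]dt+\sqrt{\Gamma(S)}\,dB. \tag{8.1}$$

*Proof.* We treat $\iota=1$; for $\iota=0$ omit the oscillation and the corrector. The potentials are uniformly $1/3$-Hölder. By Lemma 7.1 we may therefore restrict $S=S^N(x_k)$ to a compact subset of $(0,\infty)$, and we also localise to bounded $u$.

Put $\epsilon=h^{1/3}$ and $v=u/h$. Let $\zeta$ be the standardised first coordinate of the proposal, and write $\partial f=f(v+\zeta)-f(v)$. Given $\zeta$, the acceptance probability is
$$a_S\big(\epsilon\,\partial\psi_*+h(u+\psi_0'(u))\zeta\big)+O(h^2(1+\zeta^2)). \tag{8.2}$$
Indeed, $a_S''$ is bounded, and the chi-squared fluctuation of the remaining coordinates has mean and variance $O(h^2)$.

Consider the walk on $\mathbb R/2\pi\mathbb Z$ with steps $\zeta$ accepted with probability $a_S(\epsilon\,\partial\psi_*)$. It satisfies a uniform Doeblin condition, and its mean step is $O(\epsilon)$. Its Poisson equation therefore provides a number $\mathsf v_S$ and a periodic function $\Theta_S=O(\epsilon)$, uniformly Lipschitz in $S$, such that
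$$\mathbb E\big[(\zeta+\partial\Theta_S)\,a_S(\epsilon\,\partial\psi_*)\big]=\mathsf v_S\quad\text{for all }v. \tag{8.3}$$

Let $a^{\rm rev}(t)=\sqrt{a_S(t)a_S(-t)}\,e^{-p(S)t}$, so that
$$a_S(t)-a^{\rm rev}(t)=a_S(0)\kappa(S)t^3/6+O(t^4).$$
Average (8.3) over $v$ with weight $e^{-2p(S)\epsilon\psi_*(v)}$. The contribution of $a^{\rm rev}$ vanishes, by antisymmetry under $(v,\zeta)\mapsto(v+\zeta,-\zeta)$. The uniform average of $(\partial\psi_*)^3$ over $v$ is $3\sin\zeta-\frac32\sin2\zeta$, and $\mathbb E[\zeta\sin j\zeta]=je^{-j^2/2}$. Hence
$$\mathsf v_S=h\,c_*a_S(0)\kappa(S)+O(h^{4/3}).$$

The corrected coordinate $u+h\Theta_S(u/h)$ differs from $u$ by $o(1)$. The variable $S$ changes by $O(h^2)$ per step, in every moment. By (8.2) and (8.3), the increment of the corrected coordinate has conditional mean
$$h^2\big[a_S'(0)(u+\psi_0'(u))+c_*a_S(0)\kappa(S)\big]+o(h^2).$$
Its conditional variance is $h^2a_S(0)+o(h^2)$, and its fourth moment is $O(h^4)$.

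These are the hypotheses of the diffusion approximation theorem [EK, Theorem 7.4.1]: convergence of the accumulated drift and variance, vanishing jumps, and a well-posed limit. Since $Nh^2=2\ell^2$, the limit is (8.1). ∎

*Proof of Theorem 4.3.* Denote the law of (8.1) by $Q(\psi_0,\iota)$, and use the bounded Lipschitz distance. For $\psi_0=0$, the solutions with $\iota=1$ and $\iota=0$ differ by
$$c_*\int_0^te^{-\int_s^tD(S(v))dv}\,\Gamma(S(s))\,\kappa(S(s))\,ds.$$
As $S_0\ne1$, the function $S(t)$ is strictly monotone. By Lemma 8.1 this difference is not identically zero on $[0,T]$. Thus $Q(0,0)$ and $Q(0,1)$ are at some distance $3\eta>0$.

Next, $Q(\psi_0,\iota)$ is within $C\|\psi_0\|_\infty$ of $Q(0,\iota)$ when $\|\psi_0\|_\infty\le1$, with $C$ independent of the derivatives of $\psi_0$. To see this, apply Itô's formula to
$$F_t(u)=\int_0^ue^{2p(S(t))\psi_0(v)}\,dv.$$
The terms containing $\psi_0'$ cancel, because $D=p\Gamma$. Moreover $|F_t-u|+|\partial_tF_t|\lesssim\|\psi_0\|_\infty|u|$ and $|F_t'-1|\lesssim\|\psi_0\|_\infty$. Gronwall's lemma gives the claim. Hence $Q(\psi_0,\iota)$ is within $\eta$ of $Q(0,\iota)$ whenever $\|\psi_0\|_\infty$ is small enough.

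We now choose $N_1'<N_1<N_2'<N_2<\cdots$ recursively. Write $\mathsf h_i=\ell\sqrt{2/N_i}$ and
$$\psi^k(u)=\sum_{i\le k}\mathsf h_i^{1/3}\psi_*(u/\mathsf h_i),\qquad\psi^0=0.$$
By Lemma 8.2 we can arrange the following.

1. In dimension $N_k'$, with potential $\psi^{k-1}$, the law of $u$ is within $1/k$ of $Q(\psi^{k-1},0)$.
2. In dimension $N_k$, with potential $\psi^k$, the law of $u$ is within $1/k$ of $Q(\psi^{k-1},1)$.
3. $\mathsf h_{k+1}\le\mathsf h_k/2$ and $\mathsf h_k^{1/3}N_k'\le2^{-k}$, and $\sum_i\mathsf h_i^{1/3}$ is as small as required above.

Let $\Psi=\lim_k\psi^k$. It is bounded, and splitting the series at $\mathsf h_i\approx|u-u'|$ shows that it is $1/3$-Hölder.

A uniform change $\beta$ in the potential changes the law of $\lceil NT\rceil$ steps by at most $2\beta\lceil NT\rceil$ in total variation. By (3), replacing the potentials in (1) and (2) by $\Psi$ therefore costs $o(1)$. Along $N_k'$ the laws are asymptotically within $\eta$ of $Q(0,0)$. Along $N_k$ they are asymptotically within $\eta$ of $Q(0,1)$. So they do not converge. ∎

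## Appendix A

Let $v_j$ be the sum of the first $j$ squared step sizes of the block, and put $n_j=1+\min(j,n-j)$. Note that $\sum_j1/n_j\lesssim\Lambda$.

*Proof of Lemma 5.2.* Take $f\in L^2(\mathcal S_n)$ with norm $1$, and set $u_j=\mathbb E^jf$. Decompose functions orthogonally by their Hermite degree $k$ in the $w$'s and their Hoeffding degree $l$ in the $\omega$'s. If $V\in L^2(\mathcal S_j)$ has bidegree $(k,l)$, then for $i\le j$
$$\|\mathbb E^iV\|_2^2=(v_i/v_j)^k\binom il\binom jl^{-1}\|V\|_2^2.$$
Consequently $\|V^\circ\|_2^2\lesssim\frac{k+l}j\|V\|_2^2$. Also, passing from $f$ to $u_j$ shrinks the $(k,l)$ component by a factor at most $e^{-c(k+l)(n-j)/n}$.

Multiplication by $g(\omega_j)$ preserves $k$ and changes $l$ by at most one. Cauchy–Schwarz over bidegrees gives, for $j<n$,
$$|\mathbb E_0[g(\omega_j)V_j^\circ u_j^\circ]|\lesssim\|g\|_\infty\|V_j\|_2\,\frac1j\sup_{d\ge0}(d+1)e^{-cd(n-j)/n}\lesssim\frac{\|g\|_\infty\|V_j\|_2}{n_j}. \tag{A.1}$$
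For $j=n$ the final bound is trivial.

Put $\gamma_{j-1}=\mathbb E^{j-1}[g(\omega_j)u_j^\circ]$. By the symmetry of $f$, this equals $\mathbb E^{j-1}[(g(\omega_n)-\bar g)f]$. So $(\gamma_j)$ is a martingale, with $\gamma_{n-1}\in L^2(\mathcal S_{n-1})$ of norm at most $\|g\|_\infty$.

Pairing the sum in the lemma with $f$ gives
$$\sum_j\mathbb E_0[g(\omega_j)V_j^\circ u_j^\circ]+\sum_j\mathbb E_0[(V_j-V_{j-1})\gamma_{j-1}].$$
The second sum equals
$$\mathbb E_0[V_n\gamma_{n-1}-V_0\gamma_0]-\sum_{j<n}\mathbb E_0[V_j^\circ\gamma_j^\circ].$$
Apply (A.1) to the first sum. Apply it again, with $g=1$ and terminal function $\gamma_{n-1}$, to the last sum. ∎

*Proof of Lemma 5.3.* Let $P_t=e^{-t\mathsf N}$ be the Ornstein–Uhlenbeck semigroup, and let $\nabla$ be the gradient for $(\cdot,\cdot)$. For $1<r<\infty$ we use the dimension-free bounds
$$\|\mathsf NP_tf\|_r\lesssim t^{-1}\|f\|_r,\qquad\|\nabla P_tf\|_r\lesssim t^{-1/2}\|f\|_r. \tag{A.2}$$
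The first is Stein's analyticity theorem for symmetric Markov semigroups [St, Chapter III]. The second follows from Mehler's formula and Hölder's inequality.

Put $t_j=\frac12\log v_j$ and $\tau_j=t_j-t_{j-1}$, with $\tau_1=\infty$. Then $(z_j)$ is a stationary Ornstein–Uhlenbeck process observed at the times $t_j$. For $j\ge2$ we have $\tau_j\asymp1/j$ and $\tau_{j+1}/\tau_j=1+O(1/j)$. For $j<n$ we have $t_n-t_j\gtrsim n_j/j$.

By reversibility,
$$\hat A_n=\bar g\sum_jP_{t_n-t_j}(1-P_{2\tau_j})U_j.$$
The $j$-th operator has norm $O(1/n_j)$ on $L^6$, which proves the first claim.

*Step 1: a formula for $B_n$.* Normalise so that $\bar g^2+|b|\le1$. Take $f$ with $\|f\|_{3/2}\le1$, and put $u_j=P_{t_n-t_j}f$. For a stationary pair $(z,z')$ at time lag $\tau$, define
$$\mathcal T_\tau(F,F';u)=\mathbb E\big[F(z)F'(z')(u(z')-P_\tau u(z))\big].$$
Conditioning the inner sum in (5.2) on $z_{j-1}$ gives
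$$\mathbb E_0[fB_n]=\sum_{1\le i\le j\le n}\mathcal T_{\tau_j}(R_{ij}U_i,U_j;u_j)+b\sum_j\mathbb E\big[U_j^2\,(1-P_{2\tau_j})u_j\big], \tag{A.3}$$
where $R_{jj}=-\bar g^2P_{\tau_j}$ and, for $i<j$,
$$R_{ij}=\bar g^2P_{t_{j-1}-t_i}(1-P_{2\tau_i})+(\bar g^2-2b)\mathbf 1_{\{i=j-1\}}.$$
Let $\mathcal B$ be the polarisation of this quadratic form. We first show that
$$\|\mathcal B(U,U')\|_3\lesssim\Lambda^2[U]_0[U']_{1/2}. \tag{A.4}$$
Assume that both norms on the right equal $1$. The last sum in (A.3) contributes $O(\sum_j1/n_j)$.

*Step 2: size of the kernel.* The covariance identity for $P_\tau$ and Gaussian integration by parts give
$$\mathcal T_\tau(F,F';u)=2\int_0^\tau\mathbb E\Big[P_{\tau-s}F'\,\big(P_sF\;\mathsf NP_{\tau-s}u-(\nabla P_sF,\nabla P_{\tau-s}u)\big)\Big]ds.$$
Use (A.2) and Hölder's inequality with exponents $6,6,3/2$. For $F,F'$ in the unit ball of $L^6$ and $1<j<n$,
$$|\mathcal T_{\tau_j}(P_tF,F';u_j)|\lesssim\tau_j(t+\tau_j)^{-1/2}(j/n_j)^{1/2}+1/n_j. \tag{A.5}$$
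For $j\in\{1,n\}$ the trivial bound $O(1)=O(1/n_j)$ applies.

Write $k=j-i+1$. Use half of $P_{t_{j-1}-t_i}$ to control $1-P_{2\tau_i}$, and the other half in (A.5). This gives
$$|\mathcal T_{\tau_j}(R_{ij}F,F';u_j)|\lesssim\Big(\frac1k+\frac1i\Big)\Big(\frac1{\sqrt{kn_j}}+\frac1{n_j}\Big). \tag{A.6}$$
The same bound holds for the derivatives with respect to the logarithms of the four time parameters $\tau_i$, $\tau_j$, $t_{j-1}-t_i$ and $t_n-t_j$. To see this, rescale the integral above to $[0,1]$. Differentiation then only inserts operators $s\mathsf NP_{s/2}$, which are bounded by (A.2).

*Step 3: distant pairs.* Group the terms of $\mathcal B(U,U')$ by the index $l$ carried by $U$. Call a term *near* if $n_l\ge8$ and $j-i\le m:=\lfloor n_l/4\rfloor$. For all other terms $n_i,n_j\lesssim k$. By (A.6) they are $O(1/(n_in_j))$, so their sum is $O(\Lambda^2)$.

*Step 4: near pairs.* Here (A.6) is $O(k^{-3/2}n_l^{-1/2})$. Replace the argument taken from $U'$ by $U'_l$. It changes by $O(\sqrt{k/n_l})$, so the total cost for a given $l$ is $O(\Lambda/n_l)$.

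Next replace the four time parameters by $\tau$, $\tau$, $(j-i-1)\tau$ and $t_n-t_l$, where $\tau=\tau_l$. Their relative changes are $O(k/n_l)$, so this costs $O(1/n_l)$ in total.

The operators now depend only on $j-i$. Their sum over $0\le j-i\le m$ telescopes to
$$R=2\bar g^2-2b-\bar g^2P_{m\tau}(1+P_\tau).$$
It remains to bound $\mathcal T_\tau(RU_l,U_l';u_l)+\mathcal T_\tau(RU_l',U_l;u_l)$. The terms containing $P_{m\tau}$ are $O(1/n_l)$ by (A.5). For the others, exchangeability of $(z,z')$ gives
$$\mathcal T_\tau(F,F';u)+\mathcal T_\tau(F',F;u)=\mathbb E\big[(F(z)F'(z')+F'(z)F(z'))\,(1-P_\tau)u(z)\big].$$
With $u=u_l$ this is $O(1/n_l)$ by (A.2). Summing over $l$ proves (A.4).

*Step 5: interpolation.* Extend $U$ piecewise linearly in the variable $\sqrt{j/n}\in[0,1]$. Take successive differences of its interpolants at mesh $2^{-k}$. This gives $U=\sum_kU^{(k)}$, with
$$[U^{(k)}]_\beta\lesssim2^{k(\beta-\alpha)}[U]_\alpha\qquad\text{for }\beta\in\{0,\tfrac12\}.$$
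Decompose $U'$ in the same way, with $\alpha/2$ in place of $\alpha$. Apply (A.4) with the coarser piece in the $1/2$ norm. The resulting series
$$\sum_{k,k'}2^{-k\alpha-k'\alpha/2+\min(k,k')/2}$$
converges because $3\alpha/2>1/2$. ∎

## Appendix B

*Proof of Lemma 7.2.* Write $x=\bar x_k$, $\sigma=h|x|=\ell\sqrt{2S}$, $p=p(S)$ and $m=m_{kh^2}$. The function $\sigma$ is $d$-Lipschitz. So, on the neighbourhood in Definition 5.1, either $\sigma\le2/\Lambda$ throughout or $\sigma\ge1/(2\Lambda)$ throughout.

The acceptance probability is bounded below, so events that are negligible for the proposal remain negligible for the jump chain. We discard such events. In particular $\Delta=\tilde O(h^\alpha)$. We also use
$$m_{kh^2}/m_{(k+1)h^2}=1+h^2p_{kh^2}+O(h^4),\qquad h/m_{(k+1)h^2}=h_k(1+O(h^2)).$$

*Case 1: $\sigma\le2/\Lambda$.* The event $Z-\Delta>0$ is negligible, so we may use $e^{Z-\Delta}$ as the acceptance probability. Complete the square. The accepted proposal noise can then be written as
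$$(1+h^2)^{-1/2}\xi-\frac{hx}{1+h^2},$$
where $\xi$ has reference density proportional to $e^{-\Delta}$.

Take $w=h_k\xi$, $q=p_{kh^2}-1$, $e=0$, $g=-1$ and $b=1/2$, with $\omega$ independent. Then (A1) holds, and $\Delta=\hat\Delta_1+\tilde O(h^{3\alpha})$. Expanding $e^{-\Delta}$ to second order and normalising gives (A2). In this range $p(S)-1$ and $b(S)-\frac12$ are $O(e^{-c\Lambda^2})$.

*Case 2: $\sigma\ge1/(2\Lambda)$.* Put $\hat e=x/|x|$, and write the proposal noise as
$$(1+ph^2)^{-1/2}\big(\xi-(\hat e,\xi)\hat e\big)+\eta\,\hat e,$$
where $(\hat e,\xi)$ is an auxiliary independent standard normal variable. Let $Z_0=-\ell^2-\sigma\eta$ and $I=\{Z_0<0\}$. Let $\nu$ be the law of $\eta$ with density proportional to $(1\wedge e^{Z_0})e^{-\eta^2/2}$. Then $\nu(I)=p$, and integration by parts shows that $\nu$ has mean $-\sigma p$.

*The coefficients.* For $\varepsilon=\pm1$ define the probability measure
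$$\nu^\varepsilon=\big(1+\tfrac\varepsilon2(\mathbf 1_I-p)\big)\nu.$$
Let $\eta(\varepsilon,\cdot)$ be the increasing map that sends $\mathcal N(0,1)$ to $\nu^\varepsilon$. Set
$$w=h_k\xi,\qquad q=p_{kh^2}+\eta/\sigma,\qquad e=m\hat e/\sigma,\qquad g=-p-2\varepsilon,\qquad b=b(S).$$
Under the reference law, $\eta\sim\nu$ and $\mathbb E_0[g\mid\eta]=-\mathbf 1_I$. Direct substitution gives (A1) and the stated values of $\bar q$ and $\bar g$.

The only regularity requirement that is not immediate concerns $\eta$. The density $\rho$ of $\nu^\varepsilon$ is bounded by a multiple of the Gaussian density, so $|\eta|\lesssim1+|\zeta|$. It is comparable to the strongly log-concave density of $\nu$. It has a single jump, at $-\ell^2/\sigma$, and elsewhere $|\partial_\sigma\log\rho(t)|\lesssim1+|t|$.

Differentiate in $\sigma$ the mass of the tail beyond $\eta$, on the side away from the mode of $\nu$. The result is at most $C(1+|\eta|+\sigma^{-2})\rho(\eta)$ in absolute value. Hence $|\partial_\sigma\eta|\preceq1+|\zeta|$, as required.

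*The densities.* Put $\chi=h^2|\xi|^2/2-\ell^2=\tilde O(h)$ and $H(u)=(1\wedge e^{Z_0-u})/(1\wedge e^{Z_0})$. For an accepted move, $(\xi,\eta)$ has reference density proportional to
$$(1+p\chi)\,H(\Delta+\chi)+\tilde O(h^2). \tag{B.1}$$
The first factor comes from the variance correction. By (A1), $\Delta=\tilde\Delta_1+\tilde O(h^{3\alpha})$ and $\Delta=\hat\Delta_1+\tilde O(h^{2\alpha})$.

For $u,u'=\tilde O(h^\alpha)$ we have
$$H(u)-H(u')=-\mathbf 1_I(u-u')+\tilde O\big(|u-u'|(h^\alpha+\mathbf 1_{I'})\big), \tag{B.2}$$
where $I'=\{|Z_0|\le\Lambda^Ch^\alpha\}$ and $\nu(I')\preceq h^\alpha$.

Taking $u'=0$ shows that (B.1) equals $1-\mathbf 1_I\Delta+\tilde O(h^{3\alpha/2})$ in $L^2$. Given $(\xi,\eta)$, generate $\varepsilon$ from its reference conditional law multiplied by
$$1+(g+\mathbf 1_I)\,\Delta\,\mathbf 1_{\{|\Delta|\le1/4\}}.$$
This factor is positive and has conditional mean one, so the chain is unchanged. The joint density becomes proportional to $1+g\tilde\Delta_1+\tilde O(h^{3\alpha/2})$. Normalising gives the first part of (A2).

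For the second part take $u'=\hat\Delta_1$, which does not depend on $\eta$, and average (B.2) over $\eta$. The error is $\tilde O(h^{3\alpha})$, and
$$\int H(\hat\Delta_1)\,d\nu=\frac{a_S(\hat\Delta_1)}{a_S(0)}=1-p\hat\Delta_1+b\hat\Delta_1^2+\tilde O(h^{3\alpha}).$$
The term $-p\chi$ from (B.2) cancels the term $p\chi$ in (B.1). Thus $w$ has density proportional to
$$1+\mathbb E_0[g\tilde\Delta_1\mid w]+b\hat\Delta_1^2+\tilde O(h^{3\alpha}).$$
After normalisation this is
$$1+\bar A_1+b(\hat\Delta_1^2)^\circ-\bar g^2\,\mathbb E_0[\hat\Delta_1]\,\hat\Delta_1^\circ+\tilde O(h^{3\alpha})=G_1+\tilde O(h^{3\alpha}).\qquad∎$$

## References

- [CC] G. Cannizzaro, K. Chouk. Multidimensional SDEs with singular drift and universal construction of the polymer measure with white noise potential. *Ann. Probab.* 46 (2018).
- [CET] P. Constantin, W. E, E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* 165 (1994).
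- [CRR] O. F. Christensen, G. O. Roberts, J. S. Rosenthal. Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Stat. Soc. B* 67 (2005).
- [DD] F. Delarue, R. Diel. Rough paths and 1d SDE with a time dependent distributional drift: application to polymers. *Probab. Theory Related Fields* 165 (2016).
- [DJ] G. David, J.-L. Journé. A boundedness criterion for generalized Calderón–Zygmund operators. *Ann. of Math.* 120 (1984).
- [DLMR] A. Durmus, S. Le Corff, E. Moulines, G. O. Roberts. Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* 54 (2017).
- [EK] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.
- [G] M. Gubinelli. Controlling rough paths. *J. Funct. Anal.* 216 (2004).
- [JLM] B. Jourdain, T. Lelièvre, B. Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* 25 (2015).
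- [KOS] J. Kuntz, M. Ottobre, A. M. Stuart. Diffusion limit for the random walk Metropolis algorithm out of stationarity. *Ann. Inst. H. Poincaré Probab. Statist.* 55 (2019), 1599–1648. Numbering and hypotheses are quoted from arXiv:1405.4896.
- [Lê] K. Lê. A stochastic sewing lemma and applications. *Electron. J. Probab.* 25 (2020).
- [LL] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55 (1986).
- [MPS] J. C. Mattingly, N. S. Pillai, A. M. Stuart. Diffusion limits of the random walk Metropolis algorithm in high dimensions. *Ann. Appl. Probab.* 22 (2012).
- [RGG] G. O. Roberts, A. Gelman, W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997).
- [St] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton University Press, 1970.
- [VK] J. Vogrinc, W. S. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31 (2021).
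- [YRR] J. Yang, G. O. Roberts, J. S. Rosenthal. Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* 130 (2020).
- [ZBK] G. Zanella, M. Bédard, W. S. Kendall. A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* 127 (2017).
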